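\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\cube}[1]{\mathbb{F}_2^{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tail}{tail}
\DeclareMathOperator{\LP}{LP}

\title{How Many of Delsarte's Inequalities\\ Are Needed to Bound a Binary Code?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Delsarte's linear program for binary codes of length $n$ has one inequality for each level of the Fourier spectrum. We ask how few of them, chosen freely, keep the program bounded. At a fixed relative distance $\delta\in(0,1/2)$ the answer is $(1-2\sqrt{\delta(1-\delta)}+o(1))n$. We also prove that the best rate bound obtainable from this many inequalities is exactly the first LP bound. The proofs are elementary and rest on Descartes' rule of signs.
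\end{abstract}

\section{Introduction}

Let $A(n,d)$ be the largest size of a subset of $\cube{n}$ in which any two words are at Hamming distance at least $d$. Throughout, we fix $\delta\in(0,1/2)$ and put
\[
    d \coloneqq \lfloor \delta n\rfloor,\qquad
    \rho \coloneqq 1/2-\sqrt{\delta(1-\delta)}.
\]
The first linear programming (LP) bound of McEliece, Rodemich, Rumsey and Welch \cite{mrrw} states that
\begin{equation}\label{eq:first}
    A(n,d)\le 2^{H(\rho)n+o(n)},
\end{equation}
where $H$ is the binary entropy. It is derived from Delsarte's LP \cite{delsarte}. In 2026 it was improved for every $\delta$ \cite{openai,ag}, and Salmon \cite{salmon} then determined the exact exponent of that LP.

Following \cite{ll}, call $g:\cube{n}\to\R$ \emph{feasible} if
\[
    \widehat g\ge0,\qquad \widehat g(0)>0,\qquad g(x)\le 0~\text{ for }|x|\ge d.
\]
Its \emph{value} $g(0)/\widehat g(0)$ is an upper bound on $A(n,d)$. We say that $g$ \emph{uses level} $k$ if $\widehat g(y)\ne0$ for some $y$ of weight $k$. For $k\ge1$, this means that the resulting proof invokes the $k$-th of Delsarte's $n$ inequalities. For symmetric $g$, the number of levels used is the number of nonzero Krawtchouk coefficients.

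Linial and Loyfer \cite{ll} prove \eqref{eq:first} with a feasible function $g=\phi\cdot\Gamma^2$ in which $\phi$ has degree $o(n)$, and $\Gamma$ uses just two levels, both near $\rho n$. The classical choice of $\Gamma$ uses linearly many. The saving is lost when $\Gamma$ is squared, which raises the question whether $g$ itself can be sparse. The function of \cite{ll} has degree $2\rho n+o(n)$, so this many levels suffice. We show that no other selection of levels, however high or scattered, is asymptotically smaller.

\begin{theorem}\label{thm:count}
Every feasible function uses at least $\rho n-O(\sqrt{n\log n})$ even levels and at least $\rho n-O(\sqrt{n\log n})$ odd levels. This remains true without the requirement $\widehat g\ge0$.
\end{theorem}

Here and below, implied constants depend only on $\delta$. Our second result is that a feasible function which is nearly as sparse as possible cannot do much better than \eqref{eq:first}.

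\begin{theorem}\label{thm:value}
Let $\eps>0$ be sufficiently small in terms of $\delta$, and let $n$ be sufficiently large in terms of $\delta$ and $\eps$. Let $g$ be feasible, and let $S$ be either the set of even levels or the set of odd levels that it uses. If $|S|\le(\rho+\eps)n$, then
\[
    g(0)/\widehat g(0)\ge 2^{(H(\rho)-\eps^{1/13})n}.
\]
If $S$ lies in an arithmetic progression of difference $2$ with at most $(\rho+\eps)n$ terms, then $\eps^{1/13}$ can be replaced by $O(\eps\log(1/\eps))$.
\end{theorem}

The two theorems have a simple meaning in the primal program. For $T\subset\{1,\dots,n\}$, let $\LP_T(n,d)$ be the supremum of $\sum_xf(x)$ over all $f:\cube{n}\to\R$ with
\[
    f(0)=1,\quad f\ge0,\quad f(x)=0\text{ for }0<|x|<d,\quad
    \widehat f(y)\ge0\text{ for }|y|\in T.
\]
By LP duality, this is the least value of a feasible function that uses only levels in $T\cup\{0\}$, and it is infinite if there is none. Hence the smallest $T$ with $\LP_T(n,d)<\infty$ has $2\rho n+o(n)$ elements. Every $T$ of size $2\rho n+o(n)$ satisfies
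\[
    \LP_T(n,d)\ge 2^{H(\rho)n-o(n)},
\]
and by \cite{mrrw,ll} some such $T$ attains this exponent. So although the first LP bound is not the optimum of Delsarte's LP, it is the optimum of the smallest parts of that LP which give any bound at all.

\section{Preliminaries}

We normalize the Fourier transform by $\widehat g(y)=2^{-n}\sum_x(-1)^{\langle x,y\rangle}g(x)$, so that $g(0)=\sum_y\widehat g(y)$. The indicator vector of the words of weight $j$ is $L_j$. We always assume that $n$ is large, and we put
\[
    s\coloneqq(1-2\delta)n,\qquad \lambda\coloneqq1-2\rho,\qquad
    m\coloneqq\big\lceil\sqrt{n\ln n}\,\big\rceil .
\]
Note that $0<\lambda<1$ and $s^2=(1-\lambda^2)n^2$.

Let $V$ be the space of real trigonometric polynomials $F(\theta)=\sum_t\widetilde F(t)e^{it\theta}$, where $t$ runs over $\{-n,-n+2,\dots,n\}$. It has the basis
\[
    \psi_k(\theta)\coloneqq\sin^k\theta\,\cos^{n-k}\theta,\qquad 0\le k\le n.
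\]
For a set $S$ of levels, $V_S$ is the span of $\{\psi_k:k\in S\}$. A \emph{block} is a set of levels of the form $I=\{a,a+2,\dots,a+2N-2\}$. For such a set, $V_I$ consists of the functions
\begin{equation}\label{eq:form}
    F(\theta)=\sin^a\theta\,\cos^b\theta\; p(\sin^2\theta),
\end{equation}
where $b=n-2N+2-a$ and $p$ is a real polynomial of degree less than $N$.

We write $\|F\|$ for the maximum of $|F|$, and $\|F\|_2$ for the $L^2$ norm with respect to the uniform probability measure on the circle. Thus
\[
    \|F\|_2\le\|F\|\le\sum_t|\widetilde F(t)|\le\sqrt{n+1}\,\|F\|_2 .
\]
The high frequencies of $F$ are measured by the seminorm
\[
    \tail(F)\coloneqq\Big(\sum_{|t|>s}|\widetilde F(t)|^2\Big)^{1/2}\le\|F\|.
\]
We call $F$ \emph{wide} if $F\neq0$ and $\tail(F)\ge n^{-2}\|F\|$.

Bernstein's inequality states that $\|F'\|\le n\|F\|$ for $F\in V$. The operator $BF\coloneqq\sin\theta\cos\theta\cdot F'+n\sin^2\theta\cdot F$ satisfies
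\begin{equation}\label{eq:B}
    B\psi_k=k\psi_k,\qquad \|(B-c)F\|\le 2n\|F\|\quad\text{for }F\in V,~0\le c\le n.
\end{equation}
The identity is a direct computation, and the bound follows from Bernstein's inequality.

We also need a bound on quotients. Suppose that $F\in V$ factors as $F=F^\circ\cdot\prod_{l=1}^h(\sin^2\theta-\sin^2\theta_l)$, where $F^\circ$ is a trigonometric polynomial and the $\theta_l$ are real. Then
\begin{equation}\label{eq:divide}
    \|F^\circ\|\le n\,4^h\binom{n}{2h}\|F\|.
\end{equation}
To see this, put $z=e^{2i\theta}$. Then $e^{in\theta}F$ and $e^{i(n-2h)\theta}F^\circ$ are polynomials in $z$, and the latter has degree at most $n-2h$. It equals the former multiplied by
\[
    (-4)^h\prod_{l=1}^h(1-ze^{2i\theta_l})^{-1}(1-ze^{-2i\theta_l})^{-1}.
\]
This power series is dominated coefficientwise by $4^h(1-z)^{-2h}$, whose coefficients up to degree $n-2h$ add up to $4^h\binom n{2h}$. Since $\sum_t|\widetilde F(t)|\le n\|F\|$, we get \eqref{eq:divide}.

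\section{Feasible Functions through Trigonometric Polynomials}

In this section we attach two wide functions to a feasible $g$, one for each parity. Let
\[
    c_k\coloneqq\sum_{|y|=k}\widehat g(y),\qquad
    F_\sigma\coloneqq\sum_{k\equiv\sigma\ (\mathrm{mod}\ 2)}(-1)^{\lfloor k/2\rfloor}c_k\psi_k
    \quad\text{for }\sigma\in\{0,1\}.
\]
If $S$ is the set of levels of parity $\sigma$ that $g$ uses, then $F_\sigma\in V_S$.

\begin{proposition}\label{prop:wide}
Suppose that $\widehat g(0)>0$ and that $g(x)\le0$ for $|x|\ge d$. Then for both values of $\sigma$,
\[
    n\cdot\tail(F_\sigma)\ge\max\{\|F_\sigma\|,\ \widehat g(0)\}.
\]
In particular, $F_0$ and $F_1$ are wide.
\end{proposition}

\begin{proof}
Let $G(t)\coloneqq2^{-n}\sum_{x:\,n-2|x|=t}g(x)$. Then $\sum_tG(t)=\widehat g(0)$, and $G(t)\le0$ for $t\le s$. The average of $(-1)^{\langle x,y\rangle}e^{i(n-2|x|)\theta}$ over $x$ factors over the coordinates and equals $i^{|y|}\psi_{|y|}(\theta)$. Therefore
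\[
    \sum_tG(t)e^{it\theta}=\sum_ki^kc_k\psi_k=F_0+iF_1 .
\]
It follows that $\widetilde F_0=G_0$ and $i\widetilde F_1=G_1$, where $G_0$ and $G_1$ are the even and odd parts of $G$.

If $|t|\le s$, then $G(t)$ and $G(-t)$ are both nonpositive, so $|G_\sigma(t)|\le-G_0(t)$. If $t>s$, then $G(-t)\le0$, so $G_1(t)\ge G_0(t)$. Hence
\[
    \sum_{|t|>s}|G_\sigma(t)|\ge\sum_{|t|>s}G_0(t)
    =\widehat g(0)-\sum_{|t|\le s}G_0(t)
    \ge\widehat g(0)+\sum_{|t|\le s}|G_\sigma(t)|.
\]
The leftmost sum is thus at least $\widehat g(0)$, and at least $\frac12\sum_t|G_\sigma(t)|\ge\frac12\|F_\sigma\|$. By Cauchy--Schwarz, it is at most $\sqrt{n+1}\,\tail(F_\sigma)$.
\end{proof}

It remains to understand the sets $S$, of a single parity, for which $V_S$ contains a wide function. We first treat blocks. We then split any function in $V_S$, without cancellation, into functions that live on blocks of size $|S|$. This gives Theorem~\ref{thm:count}. For Theorem~\ref{thm:value} we show that a nearly smallest $S$ is close to a block. If the value of $g$ were small, we could then eliminate many levels of that block from $F_\sigma$, and be left with a wide function on too few levels.

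\section{The Proofs}

\subsection{The number of levels}

\begin{proposition}\label{prop:block}
Let $F\in V$ have the form \eqref{eq:form}, with integers $a,b\ge0$ such that $a+b+2\deg p\le D\le n$. If
\[
    D^2-(a+b)^2\le s^2-14mn,
\]
then $\tail(F)\le n^{-5}\|F\|$.
\end{proposition}

\begin{proof}
Write $x_+=\max\{x,0\}$. We first show that every function of the form \eqref{eq:form} with $a+b+2\deg p\le D$ satisfies
\begin{equation}\label{eq:onestep}
    \|F'\|_2^2\le\big(D^2-(a+b-2)_+^2\big)\|F\|_2^2 .
\end{equation}
Consider the operator
\[
    \mathcal Jf\coloneqq-f''+\Phi f,\qquad
    \Phi(\theta)\coloneqq\frac{a(a-1)}{\sin^2\theta}+\frac{b(b-1)}{\cos^2\theta},
\]
and the functions $f_j=\sin^{a+2j}\theta\cos^b\theta$ for $0\le j\le\deg p$. Each $\Phi f_j$ is a trigonometric polynomial, and differentiation gives
\[
    \mathcal Jf_j=(a+b+2j)^2f_j-2j(2a+2j-1)f_{j-1},
\]
where the last term is absent for $j=0$. So $\mathcal J$ preserves the span of the $f_j$, and its eigenvalues there are at most $D^2$. It is symmetric by integration by parts, whence
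\[
    \|F'\|_2^2+\langle\Phi F,F\rangle=\langle\mathcal JF,F\rangle\le D^2\|F\|_2^2 .
\]
By Cauchy--Schwarz, $\Phi\ge\big(\sqrt{a(a-1)}+\sqrt{b(b-1)}\big)^2\ge(a+b-2)_+^2$. This proves \eqref{eq:onestep}.

The derivative $F'$ again has the form \eqref{eq:form}, with exponents $|a-1|$ and $|b-1|$ and with the same $D$. We apply \eqref{eq:onestep} $m$ times and use $(a+b-2m)_+^2\ge(a+b)^2-4mn$ to get
\[
    s^m\tail(F)\le\|F^{(m)}\|_2\le(s^2-10mn)^{m/2}\|F\|_2 .
\]
As $s\le n$, it follows that $\tail(F)\le e^{-5m^2/n}\|F\|\le n^{-5}\|F\|$.
\end{proof}

Now let $S$ be any set of $N\ge1$ levels, all of parity $\sigma$. The blocks of this size and parity are $I_a\coloneqq\{a,a+2,\dots,a+2N-2\}$, where $0\le a\le n-2N+2$ and $a\equiv\sigma\pmod 2$. Sums over $a$ or $a'$ run over these values. Given nodes $0<\theta_1<\dots<\theta_N<\pi/2$, define
\[
    Q_{j,a}(\theta)\coloneqq\sin^a\theta\,\cos^{n-2N+2-a}\theta
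    \prod_{l\ne j}(\sin^2\theta-\sin^2\theta_l),\qquad
    \ell_{j,a}\coloneqq\frac{Q_{j,a}}{Q_{j,a}(\theta_j)} .
\]
Thus $\ell_{1,a},\dots,\ell_{N,a}$ is the Lagrange interpolation basis of $V_{I_a}$ at these nodes. The next proposition is the heart of the argument.

\begin{proposition}\label{prop:split}
There are nodes with $\theta_{j+1}-\theta_j\ge1/(2n)$ and a basis $\ell_1,\dots,\ell_N$ of $V_S$ such that:
\begin{enumerate}
\item $\ell_j(\theta_j)=1$, $\ell_j(\theta_l)=0$ for $l\ne j$, and $\|\ell_j\|\le2$;
\item $\ell_j=\sum_aw_{j,a}\ell_{j,a}$, where $w_{j,a}\ge0$, $\sum_aw_{j,a}=1$ and $w_{j,a}\|\ell_{j,a}\|\le2$.
\end{enumerate}
\end{proposition}

\begin{proof}
For $F\in V_S$, the function $|F|$ is even and has period $\pi$, so it attains its maximum in $[0,\pi/2]$. By Bernstein's inequality, its maximum on $J\coloneqq[\frac1{2n},\frac\pi2-\frac1{2n}]$ is at least $\|F\|/2$.

Choose nodes in $J$ that maximize $|\det(\psi_k(\theta_j))_{k\in S,\,j\le N}|$. The maximum is positive, since the $\psi_k$ are linearly independent on $J$. Let $\ell_j(\theta)$ be this determinant with $\theta$ in place of $\theta_j$, divided by the original determinant. It takes the required values at the nodes, and $|\ell_j|\le1$ on $J$. This proves the first item. Moreover, $\ell_j$ drops from $1$ to $0$ between $\theta_j$ and $\theta_{j+1}$ while $\|\ell_j'\|\le2n$, which gives the spacing.

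Since $\psi_k=\cos^n\theta\tan^k\theta$, we can write $\ell_j=\cos^n\theta\tan^\sigma\theta\cdot P(\tan^2\theta)$, where the polynomial $P$ has at most $N$ nonzero coefficients. We know $N-1$ distinct positive roots of $P$, so
\[
    P(y)=R(y)\prod_{l\ne j}(y-\tan^2\theta_l).
\]
Recall the lemma behind Descartes' rule of signs \cite[Part V, Ch.~1]{ps}: multiplying a nonzero real polynomial by $y-c$, with $c>0$, increases the number of sign changes in its coefficient sequence by at least one. As $P$ has at most $N-1$ sign changes, $R$ has none.

Expand $R$ into monomials, and note that
\[
    \cos^n\theta\,\tan^a\theta\prod_{l\ne j}(\tan^2\theta-\tan^2\theta_l)
    =Q_{j,a}(\theta)\Big/\prod_{l\ne j}\cos^2\theta_l .
\]
At any given $\theta\in(0,\pi/2)$, the sign of $Q_{j,a}(\theta)$ does not depend on $a$. Hence $\ell_j=\sum_aw_{j,a}\ell_{j,a}$, where no two of the $w_{j,a}$ have opposite signs. Evaluating at $\theta_j$ shows that they add up to $1$. There is no cancellation in this sum on $(0,\pi/2)$, so $w_{j,a}\|\ell_{j,a}\|\le\|\ell_j\|\le2$.
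\end{proof}

\begin{proposition}\label{prop:count}
If the levels in $S$ have the same parity and $V_S$ contains a wide function, then $|S|\ge\rho n-O(\sqrt{n\log n})$.
\end{proposition}

\begin{proof}
Let $F\in V_S$ be wide. By Proposition~\ref{prop:split},
\[
    F=\sum_{j,a}F(\theta_j)\,w_{j,a}\,\ell_{j,a}.
\]
This sum has at most $(n/2+1)^2<n^2/2$ terms, each of norm at most $2\|F\|$. Since $\tail(F)\ge n^{-2}\|F\|$, there is a pair $(j_0,a)$ with
\begin{equation}\label{eq:piece}
    \tail(Q_{j_0,a})\ge n^{-4}\|Q_{j_0,a}\|.
\end{equation}
So $Q_{j_0,a}$ violates the hypothesis of Proposition~\ref{prop:block} with $D=n$. In other words, $(n-2N+2)^2<\lambda^2n^2+14mn$. Hence $n-2N<\lambda n+7m/\lambda$, that is, $N>\rho n-7m/(2\lambda)$.
\end{proof}

Theorem~\ref{thm:count} follows from Propositions~\ref{prop:wide} and~\ref{prop:count}.

\subsection{A nearly smallest set is close to a block}

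From here on, $\eps$ and $n$ are as in Theorem~\ref{thm:value}.

\begin{proposition}\label{prop:stable}
Suppose that the levels in $S$ have the same parity, that $V_S$ contains a wide function, and that $|S|\le(\rho+\eps)n$. Then some block $I$ of the same size and parity satisfies $|S\setminus I|=O(\eps^{1/12}n)$.
\end{proposition}

\begin{proof}
We keep the notation of Proposition~\ref{prop:split}. Fix $(j_0,a)$ as in \eqref{eq:piece}, and put
\[
    Q\coloneqq Q_{j_0,a},\quad I\coloneqq I_a,\quad \eta\coloneqq\eps^{1/6},\quad
    q\coloneqq\lceil\eta n\rceil,\quad h\coloneqq\lceil\eta^3n\rceil .
\]
Call an index $j$ \emph{high} if $w_{j,a'}\ge n^{-2}$ for some $a'\ge a+q$, and \emph{low} if this holds for some $a'\le a-q$.

\medskip\noindent
\emph{Step 1: at most $4q$ indices are high, and at most $4q$ are low.}
Suppose that more than $4q$ indices are high. We will approximate $Q$ by a function to which Proposition~\ref{prop:block} applies.

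Let $j$ be the smallest high index, so that $j+4q\le N$. Take $a'\ge a+q$ with $w_{j,a'}\ge n^{-2}$. Then $\|\ell_{j,a'}\|\le2n^2$. Changing the first index of any $Q_{\cdot,\cdot}$ exchanges one factor $\sin^2\theta-\sin^2\theta_l$ for another. By \eqref{eq:divide}, this multiplies the norm by at most $2n^3$. Since $Q_{j,a'}=(\tan\theta)^{a'-a}Q_{j,a}$, we obtain
\begin{equation}\label{eq:tilt}
    \|Q_{j_0,a'}\|\le2n^3\|Q_{j,a'}\|\le4n^5|Q_{j,a'}(\theta_j)|
    \le8n^8(\tan\theta_j)^{a'-a}\|Q\|.
\end{equation}

Let $\alpha\coloneqq\theta_{j+q}$, and choose a set $\Lambda$ of $h$ indices in $\{j+2q,\dots,j+4q\}\setminus\{j_0\}$. The spacing of the nodes gives $\alpha-\theta_j\ge\eta/2$, and $\theta_l-\alpha\ge\eta/2$ for $l\in\Lambda$. Consequently
\[
    \Delta_l\coloneqq\sin^2\theta_l-\sin^2\alpha\ge\sin^2(\theta_l-\alpha)\ge\eta^2/10
    \qquad\text{for }l\in\Lambda .
\]
In terms of the variable $\xi\coloneqq\sin^2\alpha-\sin^2\theta$, we have
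\[
    Q=Q^\circ\cdot u(\xi),\qquad
    u(\xi)\coloneqq\prod_{l\in\Lambda}(\xi+\Delta_l)
    =\prod_{l\in\Lambda}(\sin^2\theta_l-\sin^2\theta),
\]
where $Q^\circ$ is a trigonometric polynomial. Let $v(\xi)$ be the sum of those terms of $u(\xi)$ whose degree exceeds $h-h\eta^2/20$. We claim that
\begin{equation}\label{eq:small}
    \|Q^\circ v\|\le n^{-5}\|Q\|.
\end{equation}
As $Q^\circ v\in V_I$, it suffices to check this on $[0,\pi/2)$.

If $0\le\theta\le\alpha$, then $\xi\ge0$. Consider $h$ independent trials with success probabilities $\Delta_l/(\xi+\Delta_l)\ge\eta^2/10$. The probability of fewer than $h\eta^2/20$ successes is exactly $v(\xi)/u(\xi)$. By Chernoff's bound it is at most $e^{-h\eta^2/80}\le n^{-5}$.

If $\alpha\le\theta<\pi/2$, we use $|v(\xi)|\le2^h$ and $Q^\circ=(\tan\theta)^{a-a'}Q_{j_0,a'}/u$. By \eqref{eq:divide} and \eqref{eq:tilt},
\[
    |Q^\circ v|\le8n^9\cdot8^h\binom n{2h}
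    \Big(\frac{\tan\theta_j}{\tan\alpha}\Big)^{a'-a}\|Q\|.
\]
The derivative of $\ln\tan\theta$ is at least $2$, so $(\tan\theta_j/\tan\alpha)^{a'-a}\le e^{-\eta^2n}$. For small $\eta$, this outweighs $8^h\binom n{2h}=e^{O(\eta^3\log(1/\eta)n)}$ by an exponential factor. This proves \eqref{eq:small}.

The function $Q^*\coloneqq Q^\circ(u-v)$ has the form \eqref{eq:form} with $a+b=n-2N+2\ge(\lambda-2\eps)n$, and we may take $D=(1-\eta^5/10)n$ for it. Then
\[
    D^2-(a+b)^2\le s^2-(\eta^5/10-4\eta^6)n^2\le s^2-14mn .
\]
Proposition~\ref{prop:block} and \eqref{eq:small} now yield
\[
    \tail(Q)\le n^{-5}\|Q^*\|+\|Q^\circ v\|\le3n^{-5}\|Q\|,
\]
contrary to \eqref{eq:piece}.

The substitution $\theta\mapsto\pi/2-\theta$ preserves norms and tails, and it sends $\psi_k$ to $\psi_{n-k}$. It preserves the properties in Proposition~\ref{prop:split} and turns low indices into high ones. So at most $4q$ indices are low.

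\medskip\noindent
\emph{Step 2: comparing second moments.}
If $j$ is neither high nor low, then $\sum_{a'}w_{j,a'}|a'-a|\le q+1$. By Step 1,
\begin{equation}\label{eq:spread}
    \sum_{j,a'}w_{j,a'}|a'-a|\le8qn+N(q+1)=O(\eta n^2).
\end{equation}
Let $\kappa\coloneqq a+N-1$ be the center of $I$, and let $M\coloneqq B-\kappa$. By \eqref{eq:B}, $M$ preserves $V_S$ and $V_I$. We compute the trace of $M^2$ on each of these spaces, once in the basis $\psi_k$ and once in the Lagrange basis:
\[
    \sum_{k\in S}(k-\kappa)^2=\sum_j(M^2\ell_j)(\theta_j),\qquad
    \sum_{k\in I}(k-\kappa)^2=\sum_j(M^2\ell_{j,a})(\theta_j).
\]
We have $\ell_{j,a'}=(\tan\theta/\tan\theta_j)^{a'-a}\ell_{j,a}$, and $M(\tan^c\theta\cdot F)=\tan^c\theta\cdot(M+c)F$ for every $c$. With $\beta_j\coloneqq(M\ell_{j,a})(\theta_j)$, this gives
\begin{align*}
    (M\ell_{j,a'})(\theta_j)&=\beta_j+(a'-a),\\
    (M^2\ell_{j,a'})(\theta_j)&=(M^2\ell_{j,a})(\theta_j)+2\beta_j(a'-a)+(a'-a)^2 .
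\end{align*}
Average both identities with the weights $w_{j,a'}$. The first, together with \eqref{eq:B}, shows that $|\beta_j|\le\|M\ell_j\|+n\le5n$. The second, together with \eqref{eq:spread}, then shows that
\begin{equation}\label{eq:moments}
    \sum_{k\in S}(k-\kappa)^2-\sum_{k\in I}(k-\kappa)^2
    \le11n\sum_{j,a'}w_{j,a'}|a'-a|=O(\eta n^3).
\end{equation}

Let $\nu\coloneqq|S\setminus I|=|I\setminus S|$. Every element of $I$ is within $N-1$ of $\kappa$. The $l$-th closest element of $S\setminus I$ is at distance at least $N-1+l$ from $\kappa$. So the left side of \eqref{eq:moments} is at least $\sum_{l\le\nu}2(N-1)l\ge(N-1)\nu^2$. Since $N\ge\rho n-o(n)$ by Proposition~\ref{prop:count}, we conclude that $\nu=O(\sqrt\eta\,n)$.
\end{proof}

\subsection{The value}

The functions $\psi_k$ of a block are nearly linearly dependent. The next proposition makes this quantitative.

\begin{proposition}\label{prop:eliminate}
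Let $I$ be a block of size $r+1$, and let $1\le h\le r$. There are a set $E\subset I$ of size $h+1$ and functions $Z_k\in\psi_k+V_{I\setminus E}$, one for each $k\in E$, such that
\[
    \|Z_k\|\le n\Big(\frac{2en}h\Big)^{3h}\binom nr^{-1}.
\]
\end{proposition}

\begin{proof}
Write $I=\{a,a+2,\dots,a+2r\}$. Then $r\le a+r\le n-r$, so $\binom nr\le\binom n{a+r}$. Let $U_\theta$ be the $n$-th tensor power of the rotation $\left(\begin{smallmatrix}\cos\theta&\sin\theta\\-\sin\theta&\cos\theta\end{smallmatrix}\right)$. Viewing words as sets, its $(x,y)$ entry is $(-1)^{|x\setminus y|}\psi_{|x+y|}(\theta)$. Counting pairs $(x,y)$ according to $j=|x\setminus y|$, we find
\[
    W(\theta)\coloneqq L_r^{\top}U_\theta L_{a+r}=\sum_{j=0}^r(-1)^j\omega_j\psi_{a+2j}(\theta),
    \qquad \omega_j\coloneqq\binom nr\binom rj\binom{n-r}{a+j}.
\]
Since $U_\theta$ is orthogonal, $\|W\|\le\binom nr^{1/2}\binom n{a+r}^{1/2}\le\binom n{a+r}$. On the other hand, $\sum_j\omega_j=\binom nr\binom n{a+r}$. So some $j^*$ satisfies $\omega_{j^*}\ge\binom nr\|W\|/n$.

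Let $E$ consist of $h+1$ consecutive elements of $I$, one of which is $a+2j^*$. We have $\binom Xl\le\binom X{l'}\binom X{|l-l'|}$ whenever $0\le l,l'\le X$. As $h\le n/2$, it follows that
\[
    \omega_j\ge\omega_{j^*}\binom nh^{-2}\ge\omega_{j^*}(en/h)^{-2h}
    \qquad\text{whenever }a+2j\in E.
\]
For $k=a+2j\in E$, define
\[
    Z_k\coloneqq\frac{(-1)^j}{\omega_j}\prod_{k'\in E\setminus\{k\}}\frac{B-k'}{k-k'}\;W .
\]
By \eqref{eq:B}, $Z_k\in\psi_k+V_{I\setminus E}$. The product of the $|k-k'|$ is $2^h\,l!\,(h-l)!$ for some $l$, which is at least $h!\ge(h/e)^h$. So $\|Z_k\|\le(2en/h)^h\|W\|/\omega_j$, again by \eqref{eq:B}, and the bound follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:value}]
Let $\sigma$ be the parity of $S$, and let $F\coloneqq F_\sigma\in V_S$. By Propositions~\ref{prop:wide} and~\ref{prop:stable}, there is a block $I$ of parity $\sigma$ with
\[
    |I|\ge|S|,\qquad |S\cup I|\le(\rho+\gamma)n,
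\]
where $\gamma$ is a constant multiple of $\eps^{1/12}$. Under the second hypothesis of the theorem, there is such a block with $\gamma=\eps$. In both cases it suffices to show that the value of $g$ is at least $2^{(H(\rho)-O(\gamma\log(1/\gamma)))n}$.

Let $r\coloneqq|I|-1$ and $h\coloneqq\lceil2\gamma n\rceil$. By Proposition~\ref{prop:count}, $\rho n-o(n)\le r\le n/2$. In particular $h\le r$. Take $E$ and $Z_k$ from Proposition~\ref{prop:eliminate}, and put
\[
    Z\coloneqq\sum_{k\in E}(-1)^{\lfloor k/2\rfloor}c_kZ_k .
\]
The $c_k$ are nonnegative and add up to $g(0)$, so $\|Z\|\le g(0)\max_k\|Z_k\|$.

The function $F-Z$ lies in $V_{(S\cup I)\setminus E}$, and $(S\cup I)\setminus E$ has at most $(\rho-\gamma)n$ elements. By Proposition~\ref{prop:count}, $F-Z$ is not wide. Using Proposition~\ref{prop:wide}, we get
\[
    \tail(F)\le n^{-2}\|F-Z\|+\|Z\|\le\tail(F)/n+2\|Z\|,
\]
and therefore $\widehat g(0)\le n\cdot\tail(F)\le4n\|Z\|$. We conclude that
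\[
    \frac{g(0)}{\widehat g(0)}\ge\frac1{4n^2}\Big(\frac h{2en}\Big)^{3h}\binom nr
    \ge2^{(H(\rho)-O(\gamma\log(1/\gamma)))n}.\qedhere
\]
\end{proof}

\section{Related Work}

The restriction on feasible functions that has traditionally been studied is a bound on the degree. When the sign condition is imposed on a whole real interval, Levenshtein's polynomials are optimal among those of at most the same degree \cite{sidelnikov,levenshtein}. Boppana, H{\aa}stad, Lee and Viola \cite{bhlv} determine, up to a constant factor, the largest $k$ for which a $k$-wise uniform distribution fits in a given band of weights around $n/2$. By duality, this also gives a linear lower bound on the degree. Cohn, Dong and Gon\c{c}alves \cite{cdg} prove a degree barrier in the Euclidean setting. These results concern initial segments of levels, and we know of no earlier counterpart of Theorem~\ref{thm:count} or Theorem~\ref{thm:value} for arbitrary sets. Samorodnitsky \cite{samorodnitsky} describes different obstacles to passing \eqref{eq:first}, which concern the spectral proofs of that bound.

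Once $\eps n$ further levels are allowed, \eqref{eq:first} can be beaten. Let $0\le\beta<\alpha\le1/2$ satisfy
\[
    2(\alpha-\beta)(1-\alpha-\beta)>(1-2\delta)\sqrt{\alpha(1-\alpha)} .
\]
The moving subspace construction of \cite{openai}, explained in \cite[Sections 5 and 6]{barg}, gives a feasible function of degree at most $2\alpha n+O(1)$ and value at most $2^{(H(\alpha)-H(\beta)+o(1))n}$. Take $\alpha=\rho+\eps/2$, and let $\beta$ be a small multiple of $\eps$. The gain over $H(\rho)$ then has order $\eps\log(1/\eps)$. So the second estimate in Theorem~\ref{thm:value} is tight up to the implied constant. We do not know whether it holds for arbitrary sets of levels, and we have not tried to optimize the exponent $1/13$.

Salmon's lower bounds for the unrestricted LP \cite{salmonhalf,salmon} begin as ours do. They pass to a generating function of the signed weight distribution of $g$, and observe that more than half of its absolute mass lies at weights below $d$. Proposition~\ref{prop:wide} is this observation, separated by parity. Salmon goes on to solve an obstacle problem, in which the number of levels plays no role.

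Kozma and Oravecz \cite{ko} and Steinerberger \cite{steinerberger} bound the size of a ball on which a sum of few eigenfunctions of a torus or a sphere can keep its sign. This is close in spirit to Theorem~\ref{thm:count}. Their method is to remove one frequency at a time by convolution with a positive kernel.

Our individual tools are classical. The nodes in Proposition~\ref{prop:split} are Fekete points, and the constant sign of the coefficients of $R$ is an instance of the positivity of Schur polynomials. Descartes' rule has long been used, following Smith and Pinkus, to compare spaces of lacunary polynomials; see \cite[Chapter 3]{be}. The operator $\mathcal J$ is the trigonometric form of the Jacobi operator, and $W$ is a multiple of a Wigner $d$-function.

\end{document}
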